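\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\norminf}[1]{\lVert#1\rVert_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{A Short Proof of the SSTQ Guarantees\\ via Codebook Energy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampled Stochastic TurboQuant (SSTQ), due to Javanmard, Woodruff and
Mirrokni, releases a $d$-dimensional vector under pure local differential
privacy by sending one frame index and one $b$-bit label. Their main result
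is that the reconstruction is unbiased, with mean squared error linear in
$d$, and that optimizing the codebook lowers the dependence on the bit-width
from $4^b$ to $2^b$. We give a short proof. One identity for the law of the
label yields privacy, unbiasedness, and an error bound that sees the codebook
only through its squared Euclidean norm. The $4^b$ bound is then immediate,
and the $2^b$ bound takes one comparison with the codebook
$(-B,0,\ldots,0,B)$. The proof removes the original assumption relating $b$
to the privacy budget, has explicit constants, and gives a matching lower
bound for $\epsilon\le1$. We also shorten the analysis of the metric-aware
variant and sharpen its error bound.
\end{abstract}

\section{Introduction and Motivation}

A client in federated learning often has to describe a long vector in a few
bits, to a server it does not trust. A successful approach is to expand the
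vector in a redundant frame with uniformly small coefficients, sample a few
coefficients, and privatize only those~\cite{FGV,CKO}.

SSTQ~\cite{JWM} samples a single coefficient, rounds it at random to a
codebook of $M=2^b$ values, and applies flat randomized response (Flat-RR) to
the label. Its main guarantee has three parts. The mechanism is private and
unbiased \cite[Theorem~3.1]{JWM}. For every codebook, its mean squared error
(MSE) is at most linear in $d$ and quadratic in $M$ \cite[Theorem~3.2]{JWM}.
For the minimizer of a surrogate loss, the error is at most linear in $M$,
provided that
\begin{equation}\label{eq:old}
  M>\bigl(4(e^\epsilon-1)\bigr)^{1/3}+1
\end{equation}
\cite[Theorem~4.3]{JWM}. We prove all three parts, for the same mechanism and
the same minimizer, without assuming~\eqref{eq:old}. The only quantity we need
to track is the \emph{energy} of the codebook, the sum of the squares of its
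entries. Table~\ref{tab:bounds} compares the results.

\begin{table}[ht]
\centering
\caption{Upper bounds on the MSE of one message, in units of $dK^2R^2/\rho$,
with negative terms dropped. The notation is defined in
Sections~\ref{sec:prelim}--\ref{sec:ma}; the parameter $\mu_U$ is always at
least $1$.}
\label{tab:bounds}
\smallskip
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
\textbf{Variant} & \textbf{Bound in \cite{JWM}} & \textbf{Bound proved here}\\
\midrule
Flat-RR, any codebook
 & $\bigl(1+\frac{M}{e^\epsilon-1}\bigr)^2$ & the same\\
Flat-RR, optimized
 & $O\bigl(1+\frac{M}{\epsilon\wedge\epsilon^2}\bigr)$ under \eqref{eq:old}
 & $2+\frac{5M}{\epsilon\wedge\epsilon^2}$ for all $b,\epsilon$\\
Metric-aware
 & $1+\frac{2C^2}{(M-1)^2}+\frac{16(\mu_U+1/d)}{\epsilon}+\frac{256}{\epsilon^2}$
 & $1+\frac{C^2}{(M-1)^2}+\frac{16(1+1/d)}{\epsilon}$\\
\bottomrule
\end{tabular}
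\end{table}

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{One identity for Flat-RR:} Privacy, unbiasedness and the error
bound are all read off from the law of the transmitted label
(Theorem~\ref{thm:flat}).

\item \textbf{One comparison for the optimized codebook:} A fixed competitor
gives the $2^b$ bound for every $b\ge1$ and $\epsilon>0$
(Theorem~\ref{thm:opt}). For $\epsilon\le1$, no codebook improves on this bound
by more than a constant factor (Proposition~\ref{prop:lower}).

\item \textbf{One moment for the metric-aware variant:} The first absolute
moment of the noise controls both the bias and the MSE
(Theorem~\ref{thm:ma}).
\end{itemize}

\subsection{Distinctions from the Prior Analysis}

The only earlier proof we know is the one in~\cite{JWM}. Its treatment of
privacy, unbiasedness and the $4^b$ bound is already elementary, and we merge
those arguments into one. The larger savings are in three places.

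First, the original proof of the $2^b$ bound decomposes the variance into
rounding and privacy terms, integrates against a density for the sampled
coefficient, and maximizes the integrand on each cell of the codebook. We use
only that the rounded value has the right mean and lies in the range $[-B,B]$
of the codebook. No rounding variance or density appears, so the argument
applies directly to a fixed input, whose sampled coefficient is discrete.

Second, that proof builds a family of competitors with $m$ steps on each side
of zero, evaluates their losses, bounds the minimizer's rounding loss from
below by Jensen's inequality, and chooses $m$ by a continuous relaxation.
Condition~\eqref{eq:old} makes room for this choice. Our competitor is the
member $m=1$ of that family, and we observe that no other is needed. Tuning $m$
only reduces a term of order $B^2$ that is then added to $B^2$, so it cannot
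affect the rate.

Third, the original metric-aware proof expands the error in matrix form and
bounds a cross term in operator norm. We bound the second moment of the scalar
output directly. This avoids the matrix expansion, the row-coherence parameter
$\mu_U$, and the second moment of the noise.

\section{Related Work and Mathematical Preliminaries}\label{sec:prelim}

\subsection{Related Work}

\noindent\textbf{Kashin Representations and Local Privacy.}
Frame expansions with uniformly small coefficients originate with
Kashin~\cite{Kashin}, and Lyubarskii and Vershynin~\cite{LV} showed how to
compute them efficiently. Feldman, Guzm\'an and Vempala~\cite{FGV} applied them
to mean estimation. As Feldman and Talwar~\cite{FT} point out, this gives a
locally private protocol that sends one index and one bit. Chen, Kairouz and
\"Ozg\"ur~\cite{CKO} sample several coefficients and obtain optimal rates under
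joint privacy and communication constraints.

\medskip
\noindent\textbf{Rounding Followed by Randomized Response.}
Randomized response is due to Warner~\cite{Warner}; see~\cite{KOV} for larger
alphabets. Balle, Bell, Gasc\'on and Nissim~\cite{BBGN} combine it with unbiased
rounding and view its output as a mixture of the true label and a uniform one.
Our identity~\eqref{eq:law} is this standard mixture, rescaled. Related
unbiased mechanisms appear in vqSGD~\cite{GKMM} and in the work of Chaudhuri,
Guo and Rabbat~\cite{CGR}, who also optimize the output alphabet.

\medskip
\noindent\textbf{Other Borrowed Ideas.}
The formula for the second moment of Flat-RR appears in
\cite[Appendices~B and~C]{JWM}. Bounding a penalized minimizer by comparison
with the point of least penalty is a standard step in the study of
regularization. In the metric-aware proof, the privacy argument is that of the
exponential mechanism~\cite{MT}, and the first-moment and bias estimates follow
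\cite[Appendix~D]{JWM}. We prove everything that we use.

\subsection{Mathematical Preliminaries}

Write $[n]=\{1,\ldots,n\}$ and $s\wedge t=\min\{s,t\}$. Expectations are over
the randomness of the mechanism, with the input fixed.

\begin{definition}[Local Differential Privacy]
For $\epsilon>0$, a mechanism is $\epsilon$-LDP if replacing its input by any
other input multiplies the probability of each output event by at most
$e^\epsilon$.
\end{definition}

\begin{definition}[Frame of Kashin Level $K$]\label{def:frame}
Let $\rho=N/d>1$. A matrix $U\in\R^{N\times d}$ with rows $u_j^\top$ is a
scaled Parseval frame if $U^\top U=\rho I_d$. It has Kashin level $K$ if each
$x\in\R^d$ has coefficients $y\in\R^N$ with
\[
  x=\frac dN U^\top y,\qquad \norminf{y}\le\frac{K}{\sqrt N}\norm{x}.
\]
\end{definition}

As in~\cite{JWM}, such a frame is part of the specification of the mechanism,
and $K$ is a parameter of the bounds. Appendix~\ref{app:kashin} derives the
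particular value of $K$ used there. We fix one such $y$ for each $x$. If $J$ is
uniform on $[N]$, then
\begin{equation}\label{eq:frame}
  \E[d\,y_Ju_J]=\frac dN U^\top y=x,
  \qquad
  \E\norm{u_J}^2=\frac1N\operatorname{Tr}(U^\top U)=1.
\end{equation}

\section{SSTQ with Flat Randomized Response}\label{sec:flat}

\noindent\textbf{The Algorithmic Pipeline.}
Inputs satisfy $\norm{x}\le R$ for a public radius $R>0$. Their coefficients
therefore lie in $[-B,B]$, where $B=KR/\sqrt N$. Note that
$d^2B^2=dK^2R^2/\rho$. Let $M=2^b$ with $b\ge1$. A \emph{codebook} is a list
$\Gamma=(c_1,\ldots,c_M)$, with repetitions allowed, such that
\[
  -B=c_1\le\cdots\le c_M=B,\qquad \sum_{\ell=1}^Mc_\ell=0.
\]
Its \emph{energy} is $\norm{\Gamma}^2=\sum_\ell c_\ell^2$. The mechanism of
\cite[Algorithms~1 and~2]{JWM} has four steps.

\begin{enumerate}[leftmargin=*]
\item \textbf{Sample.} Draw $J$ uniformly from $[N]$.
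\item \textbf{Round.} If $y_J$ is a codeword, let $V$ be its first label.
Otherwise $c_k<y_J<c_{k+1}$ for a unique $k$; draw $V\in\{k,k+1\}$ with the
probabilities that make $\E[c_V\mid J]=y_J$.
\item \textbf{Privatize.} Let $Z=V$ with probability
$p=e^\epsilon/(e^\epsilon+M-1)$, and let $Z$ be each other label with
probability $q=1/(e^\epsilon+M-1)$. Send $(J,Z)$, which takes
$\lceil\log_2N\rceil+b$ bits.
\item \textbf{Decode.} The server outputs $\hat x=d\,c_Zu_J/(p-q)$.
\end{enumerate}

\noindent\textbf{Theoretical Guarantees.}
Put $\MSE(x)=\E\norm{\hat x-x}^2$ and
\[
  \lambda=\frac1{e^\epsilon-1}\le\frac1\epsilon,
  \qquad
  \kappa=\frac1{p-q}=1+M\lambda.
\]
The following theorem contains \cite[Theorems~3.1 and~3.2]{JWM}. It is proved
in Appendix~\ref{app:flat}.

\begin{theorem}[Privacy, Unbiasedness and MSE]\label{thm:flat}
For every codebook $\Gamma$, the message $(J,Z)$ is $\epsilon$-LDP. For every
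input $x$, we have $\E\hat x=x$ and
\begin{equation}\label{eq:energy}
  \MSE(x)\le d^2\kappa\bigl(B^2+\lambda\norm{\Gamma}^2\bigr)-\norm{x}^2.
\end{equation}
In particular,
\begin{equation}\label{eq:four}
  \MSE(x)\le\frac{dK^2R^2}{\rho}\Bigl(1+\frac{M}{e^\epsilon-1}\Bigr)^2-\norm{x}^2
  \le\frac{2dK^2R^2}{\rho}\Bigl(1+\frac{4^b}{\epsilon\wedge\epsilon^2}\Bigr).
\end{equation}
\end{theorem}

\section{Privacy-Aware Codebook Optimization}\label{sec:opt}

The optimized codebook $\Gamma^*$ of \cite[Definition~4.1]{JWM} minimizes
\begin{equation}\label{eq:loss}
  \cL(\Gamma)=\sum_{k=1}^{M-1}\frac{(c_{k+1}-c_k)^3}{12B}+\lambda\norm{\Gamma}^2
\end{equation}
over all codebooks. The codebooks form a nonempty compact polytope, on which
the first term is convex and the second is $2\lambda$-strongly convex. Hence
$\Gamma^*$ exists and is unique.

Of the two factors of $M$ in~\eqref{eq:four}, one comes from $\kappa$ and the
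other from the energy. The loss~\eqref{eq:loss} penalizes the energy, and this
removes the second factor. We obtain \cite[Theorem~4.3]{JWM} without
condition~\eqref{eq:old}.

\begin{theorem}[MSE of the Optimized Codebook]\label{thm:opt}
For all $\epsilon>0$ and $b\ge1$ and every input $x$, Flat-RR SSTQ with
$\Gamma^*$ satisfies
\[
  \MSE(x)\le\frac{dK^2R^2}{\rho}
  \Bigl(2+\frac{5\cdot2^b}{\epsilon\wedge\epsilon^2}\Bigr).
\]
\end{theorem}

No choice of codebook removes the remaining factor.

\begin{proposition}[Matching Lower Bound]\label{prop:lower}
If $\epsilon\le1$, then for every codebook and every input $x$, Flat-RR SSTQ
satisfies
\[
  \MSE(x)\ge\frac{dK^2R^2}{\rho}\cdot\frac{2^b}{2\epsilon^2}.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:opt} and~\ref{app:lower}.

\section{The Metric-Aware Laplace Mechanism}\label{sec:ma}

The second variant \cite[Algorithms~3 and~4]{JWM} keeps Steps 1 and 2. The
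client then draws $T\in[-B,B]$ with density proportional to
$\exp(-\epsilon|t-c_V|/(4B))$, and sends $(J,Z)$, where $Z$ is the first label
whose codeword is nearest to $T$. The server outputs $\hat x=d\,c_Zu_J$.

\begin{theorem}[Privacy, Bias and MSE]\label{thm:ma}
The metric-aware mechanism is $\epsilon$-LDP. For every input $x$, its bias
$\zeta=\norm{\E\hat x-x}$ satisfies $\zeta^2\le64K^2R^2/(\rho\epsilon^2)$. If
every gap $c_{k+1}-c_k$ is at most $2BC/(M-1)$, then
\[
  \MSE(x)\le\frac{dK^2R^2}{\rho}
  \Bigl(1+\frac{C^2}{(M-1)^2}+\frac{16(1+1/d)}{\epsilon}\Bigr)-R^2.
\]
The codebook need not sum to zero.
\end{theorem}

The proof is in Appendix~\ref{app:ma}. The row-coherence parameter
$\mu_U=\max_j\norm{u_j}^2$ is at least $1$ by~\eqref{eq:frame}, and at most
$\lVert U\rVert_{\mathrm{op}}^2=\rho$. A termwise comparison in
Table~\ref{tab:bounds} therefore recovers \cite[Theorem~5.2]{JWM}.

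\bigskip
\noindent\textbf{Conclusion and Limitations.}
The main guarantee for SSTQ follows from the law of the transmitted label and
a bound on the energy of the codebook. Our lower bound concerns this mechanism
only, and not all private quantizers. We have not revisited the
distribution-dependent codebooks, the convergence analysis or the experiments
of~\cite{JWM}.

\appendix

\section{Proofs for the Flat-RR Mechanism}

\subsection{Privacy, Unbiasedness and MSE}\label{app:flat}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Since $\kappa q=\lambda$ and $\kappa p=1+\lambda$, every label $\ell$ satisfies
\begin{equation}\label{eq:law}
  \kappa\Pr(Z=\ell\mid J)=\Pr(V=\ell\mid J)+\lambda.
\end{equation}
Whatever the input, $J$ is uniform and the right side lies between $\lambda$
and $1+\lambda=e^\epsilon\lambda$. This proves privacy.

Summing \eqref{eq:law} against $c_\ell$ gives $\kappa\,\E[c_Z\mid J]=y_J$,
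because the codewords sum to zero. So $\hat x=d\kappa c_Zu_J$ has mean $x$
by~\eqref{eq:frame}.

Summing \eqref{eq:law} against $c_\ell^2$ gives
$\kappa\,\E[c_Z^2\mid J]=\E[c_V^2\mid J]+\lambda\norm{\Gamma}^2$. Multiply by
$d^2\kappa\norm{u_J}^2$ and average, using $\E\norm{u_J}^2=1$:
\begin{equation}\label{eq:exact}
  \MSE(x)+\norm{x}^2=\E\norm{\hat x}^2
  =d^2\kappa\Bigl(\E\bigl[c_V^2\norm{u_J}^2\bigr]+\lambda\norm{\Gamma}^2\Bigr).
\end{equation}
Now $c_V^2\le B^2$ gives~\eqref{eq:energy}. The bounds
$\norm{\Gamma}^2\le MB^2$ and $(1+M\lambda)^2\le2+2M^2/\epsilon^2$ then
give~\eqref{eq:four}.
\end{proof}

\subsection{The Optimized Codebook}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The gaps of any codebook are nonnegative and sum to $2B$, so the first term
of~\eqref{eq:loss} lies between $0$ and $(2B)^3/(12B)\le B^2$. Comparing
$\Gamma^*$ with the codebook whose $M-2$ interior entries are zero, we get
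\[
  \lambda\norm{\Gamma^*}^2\le\cL(\Gamma^*)\le\cL(-B,0,\ldots,0,B)
  \le B^2+2\lambda B^2.
\]
Insert this in~\eqref{eq:energy}. Since $\lambda$ and $\lambda^2$ are at most
$1/(\epsilon\wedge\epsilon^2)$, and $4M+2\le5M$,
\[
  \MSE(x)\le2d^2B^2(1+M\lambda)(1+\lambda)
  \le d^2B^2\Bigl(2+\frac{5M}{\epsilon\wedge\epsilon^2}\Bigr).\qedhere
\]
\end{proof}

This completes the proof of the main guarantee. The remaining proofs concern
the additional statements.

\subsection{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The vector $d\,c_Vu_J$ has mean $x$, so
$d^2\,\E[c_V^2\norm{u_J}^2]\ge\norm{x}^2$. As $\kappa\ge1$,
identity~\eqref{eq:exact} gives $\MSE(x)\ge d^2\kappa\lambda\norm{\Gamma}^2$.
Finally, $\kappa\ge M\lambda$, $\norm{\Gamma}^2\ge2B^2$, and
$\lambda\ge1/(2\epsilon)$ for $\epsilon\le1$.
\end{proof}

\section{Proofs for the Metric-Aware Mechanism}\label{app:ma}

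\begin{proof}[Proof of Theorem~\ref{thm:ma}]
\textbf{Part 1: Privacy.}
On $[-B,B]$, the weight $\exp(-\epsilon|t-c_V|/(4B))$ lies in
$[e^{-\epsilon/2},1]$. After normalization it lies between
$e^{-\epsilon/2}/(2B)$ and $e^{\epsilon/2}/(2B)$. Averaging over $V$ gives the
same bounds for the density of $T$ given $J$, for every input. Hence $(J,T)$ is
$\epsilon$-LDP, and so is its function $(J,Z)$.

\textbf{Part 2: Bias.}
Given $J$, $V$ and the sign of $T-c_V$, the distance $|T-c_V|$ is an
exponential variable of mean $4B/\epsilon$ conditioned to lie below a
threshold. Such conditioning only lowers the mean. Also $|c_Z-T|\le|c_V-T|$, so
$|c_Z-c_V|\le2|T-c_V|$. Therefore
\begin{equation}\label{eq:move}
  \E\bigl[\,|c_Z-c_V|\bigm|J\bigr]\le8B/\epsilon.
\end{equation}
Since $\lVert U\rVert_{\mathrm{op}}=\sqrt{N/d}$, every $v\in\R^N$ satisfies
\begin{equation}\label{eq:synth}
  \norm{(d/N)U^\top v}\le\sqrt d\,\norminf{v}.
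\end{equation}
Take $v_j=\E[c_Z-c_V\mid J=j]$, for which $(d/N)U^\top v=\E\hat x-x$. Then
\eqref{eq:move} and \eqref{eq:synth} give $\zeta\le8\sqrt d\,B/\epsilon$, which
is the stated bias bound.

\textbf{Part 3: MSE.}
Given $J$, the variable $c_V$ has mean $y_J$ and lies in an interval of length
$2BC/(M-1)$, so its variance is at most $B^2C^2/(M-1)^2$. Moreover,
$c_Z^2\le c_V^2+2B|c_Z-c_V|$ and $|y_J|\le B\norm{x}/R$. By \eqref{eq:move} and
\eqref{eq:frame},
\[
  \E\norm{\hat x}^2\le d^2B^2
  \Bigl(\frac{\norm{x}^2}{R^2}+\frac{C^2}{(M-1)^2}+\frac{16}{\epsilon}\Bigr).
\]
Expanding the square and using Cauchy--Schwarz,
\[
  \MSE(x)=\E\norm{\hat x}^2-\norm{x}^2-2\langle x,\E\hat x-x\rangle
  \le\E\norm{\hat x}^2-\norm{x}^2+2R\zeta.
\]
Applying \eqref{eq:synth} to the coefficients of a vector of norm $R$ shows
that $R\le\sqrt d\,B$. Thus $2R\zeta\le16dB^2/\epsilon$. It also follows that,
when the two displays are combined, the coefficient $d^2B^2/R^2-1$ of
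$\norm{x}^2$ is nonnegative. Replacing $\norm{x}$ by $R$ gives the claim.
\end{proof}

\section{The Kashin Level}\label{app:kashin}

The frames in~\cite{JWM} are scaled Parseval frames that satisfy an uncertainty
principle: for some $\eta,\delta\in(0,1)$, we have
$\norm{U^\top h}\le\eta\sqrt\rho\,\norm{h}$ whenever $h$ has at most $\delta N$
nonzero entries. Such a frame has Kashin level
$K=\sqrt\rho/((1-\eta)\sqrt\delta)$. This is \cite[Theorem~3.5]{LV} after
rescaling, and we recall its proof for completeness.

Let $x\ne0$ and $t=\norm{Ux}/\sqrt{\delta N}=\sqrt\rho\,\norm{x}/\sqrt{\delta N}$.
Clip the entries of $Ux$ to $[-t,t]$, call the result $a$, and put $h=Ux-a$. At
most $\delta N$ entries are clipped, and
$\norm{h}\le\norm{Ux}=\sqrt\rho\,\norm{x}$. Hence the residual
$x-\rho^{-1}U^\top a=\rho^{-1}U^\top h$ has norm at most $\eta\norm{x}$. Repeat
on the residual, stopping if it is zero, and let $y$ be the sum of the clipped
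vectors. Then $x=\rho^{-1}U^\top y$ and
$\norminf{y}\le t/(1-\eta)=K\norm{x}/\sqrt N$.

\end{document}
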